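\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{natbib}

\def\top{\intercal}
\def\eq#1{(\ref{eq-#1})}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{{\boldsymbol{\pi}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
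\newcommand{\G}{\mathcal{G}}
\newcommand{\simplex}{\Delta}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Problem}

\begin{document}

\title{\vspace*{-50pt}A Motzkin--Straus theorem for switched systems \\ and related problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that switching never stabilizes better than the best convex combination, for a class of positive linear systems that includes the polytopes used to show NP-hardness of M-matrix testing. This settles a conjecture of Vlassis and Jungers. The same method determines what switching can achieve in the system $\dot\x=\K\D(t)\x$, where $\K$ is symmetric and nonnegative and $\D(t)$ is diagonal and nonnegative: the growth rate lies between the convex and the concave envelope of the spectral radius, evaluated at the time average of $\D(t)$, and both bounds are sharp. As consequences we characterize the matrices that satisfy a Golden--Thompson inequality with any number of factors, and we express the independence and clique numbers of a graph exactly through Lyapunov exponents.
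\end{abstract}

\section{Introduction}

Linear models of populations, epidemics and drug treatments have nonnegative states. Their system matrices are Metzler, meaning that the off-diagonal entries are nonnegative, and such a matrix is Hurwitz exactly when its negative is a nonsingular M-matrix \citep{Berman94}. When several modes of operation are available, one can either mix them in fixed proportions or switch among them over time. A basic question is whether switching achieves anything that mixing does not.

A Hurwitz convex combination always gives a stabilizing switching signal \citep{Wicks98}. For Metzler matrices the converse is true in dimension two and false in general \citep{Blanchini12}. Likewise, a polytope of Hurwitz Metzler matrices is stable under arbitrary switching in dimension two, but need not be in higher dimensions \citep{Gurvits07,Fainshil09}. The known classes of arbitrary dimension in which mixing is optimal, such as systems in which only the diagonal switches, typically rely on convexity of the dominant eigenvalue \citep{Hutson01,Clairambault07,Blanchini15}. Otherwise the best growth rate is usually bracketed numerically \citep{Guglielmi17,Maiale26}.

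Without convexity, even mixing is hard. \citet{Vlassis12} used the theorem of \citet{Motzkin65} to attach to each graph a polytope that contains a nonsingular M-matrix if and only if the graph has a large independent set. \citet{Vlassis14} then surveyed the eight stability and stabilizability problems for matrix polytopes and found seven of them NP-hard. They left open stabilizability by switching in continuous time. Their conjecture~1, supported by numerical experiments, says that this problem is NP-hard as well, and more precisely that switching and mixing are equivalent for the graph polytopes.

Here we prove that conjecture, and extend it to arbitrary positive networks whose nodes switch through symmetric matrices (theorems \ref{conj} and \ref{network}). The proof rests on a version of the Motzkin--Straus inequality for monotone paths, which needs no convexity. The same inequality gives the exact range of growth rates of a symmetric nonnegative matrix whose columns are rescaled over time: no schedule does better, or worse, than slow alternation between constant scalings (theorem \ref{sharing}). We then find all irreducible nonnegative matrices for which a constant scaling is always the best, or always the worst, schedule with a given average (theorem \ref{gt}).

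\section{The \textsc{switched-stabilizability} problem}

Inequalities between vectors are entrywise, $\|\cdot\|$ is the $\ell_1$ norm, $\one$ is the all-ones vector, $\e_i$ is a coordinate vector, and $\simplex$ is the probability simplex. We write $\rho$ for the spectral radius. The spectral abscissa of a matrix is the largest real part of an eigenvalue. A symmetric matrix $\bS$ is copositive if $\y^\top\bS\y\geq0$ for all $\y\geq0$. A switching signal is a measurable function of time with values in a given polytope, so signals that use only the vertices are included.

\begin{defn}[The {\rm\textsc{switched-stabilizability}} problem]
Given a finite set of real matrices, does some switching signal $\A(t)$ in their convex hull drive every solution of $\dot\x=\A(t)\x$ to zero?
\end{defn}

Let $\G$ be a graph on $n$ vertices with adjacency matrix $\C$ and independence number $\alpha(\G)$. For $\gamma>0$ consider the Metzler matrices
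\be
 \A_i=
 \begin{bmatrix}
 -\I & (\I+\C)\e_i\\
 \e_i^\top & -\gamma
 \end{bmatrix},
 \qquad i=1,\ldots,n.
 \label{eq-A}
\ee
When $1/\gamma$ is an integer, these are the matrices in the conjecture of \citet{Vlassis14}, and their negatives are those of \citet{Vlassis12}.

\begin{theorem}
\label{conj}
The least spectral abscissa of a convex combination of the matrices \eq{A} is
\be
 \beta=\tfrac12\Big(\sqrt{(1-\gamma)^2+4/\alpha(\G)}-1-\gamma\Big).
 \label{eq-beta}
\ee
For every $\x(0)>0$ there is a $\kappa>0$ such that $\|\x(t)\|\geq\kappa e^{\beta t}$ for all switching signals and all $t\geq0$. In particular, the following are equivalent: the polytope is stabilizable by switching; it contains a Hurwitz matrix; $\alpha(\G)>1/\gamma$.
\end{theorem}

We prove this as a case of a theorem on networks. Let $\B=[b_{ik}]$ be any $m\times m$ Metzler matrix. Node $i$ has a state $\x_i\in\mathbb{R}^{n_i}$, a symmetric nonnegative $n_i\times n_i$ matrix $\K_i$, and a switching signal $\p_i(t)\in\simplex$. The dynamics of $\x=(\x_1,\ldots,\x_m)$ are
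\be
 \dot\x_i=b_{ii}\x_i+\K_i\p_i\sum_{k\neq i}b_{ik}\,y_k,
 \qquad y_k=\p_k^\top\x_k .
 \label{eq-net}
\ee
A node with $n_i=1$ and $\K_i=1$ is an ordinary, unswitched node. Put
\[
 \mu_i=\min_{\p\in\simplex}\p^\top\K_i\p,
\]
and let $\tilde\B=[\tilde b_{ik}]$ have diagonal entries $b_{ii}$ and off-diagonal entries $\mu_ib_{ik}$.

\begin{theorem}
\label{network}
Let $\beta$ be the spectral abscissa of $\tilde\B$. If each $\p_i$ is constant and attains $\mu_i$, the matrix of the system \eq{net} has spectral abscissa $\beta$. For every $\x(0)>0$ there is a $\kappa>0$ such that $\|\x(t)\|\geq\kappa e^{\beta t}$ for all switching signals and all $t\geq0$.
\end{theorem}

The main step is the following inequality for paths. Its second part is used in the next section.

\begin{lemma}
\label{path}
Let $\K$ be symmetric and nonnegative, let $\ba\geq0$, and let $\bxi_0>0$. Let $\z:[0,T]\to\mathbb{R}^n$ be absolutely continuous and nondecreasing, with $\z(0)=0$, and put
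\[
 \bxi(t)=\bxi_0+\K\z(t),
 \qquad
 J=\int_0^T\sum_j a_j^2\,\frac{\dot z_j}{\xi_j}\,dt .
\]
There is a constant $\kappa$, depending only on $\K$, $\ba$ and $\bxi_0$, such that:
\begin{enumerate}
\item[(i)] if $\K-\ba\ba^\top$ is copositive, then $J\leq\log\|\bxi(T)\|+\kappa$;
\item[(ii)] if $\ba\ba^\top-\K$ is copositive and $\ba>0$, then $J\geq\log\|\bxi(T)\|-\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
We split $J$ into scales. Write $q_+=\max(q,0)$, and for $\lambda>0$ let
\[
 F(\lambda)=\int_0^T\sum_j 2\,(a_j-\lambda\xi_j)_+\,\lambda\dot z_j\,dt\;\geq\;0 .
\]
Since $\int_0^\infty2(a_j-\lambda\xi_j)_+\,d\lambda=a_j^2/\xi_j$, Tonelli's theorem gives
\be
 J=\int_0^\infty F(\lambda)\,\frac{d\lambda}{\lambda}.
 \label{eq-scales}
\ee
Let $s=\ba^\top\z(T)$. The constants $\kappa_1,\kappa_2,\kappa_3$ below depend only on $\K$, $\ba$ and $\bxi_0$.

(i) We have $\bxi(t)\geq\bxi_0$, so the case $\ba=0$ is trivial. Assume $\ba\neq0$ and fix $\lambda$. Define a path $\bu$ that keeps only those increments of $\lambda\z$ that can contribute to $F(\lambda)$:
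\[
 \bu(0)=0,\qquad
 \dot u_j=
 \begin{cases}
 \lambda\dot z_j & \text{if }\lambda\xi_j<a_j,\\
 0 & \text{otherwise.}
 \end{cases}
\]
Then $0\leq\bu\leq\lambda\z$, and hence $\K\bu\leq\lambda\bxi$ because $\K$ is nonnegative. Because $\K$ is symmetric, for almost every $t$,
\[
 \frac{d}{dt}\big(2\ba^\top\bu-\bu^\top\K\bu\big)
 =2(\ba-\K\bu)^\top\dot\bu
 \geq2(\ba-\lambda\bxi)^\top\dot\bu .
\]
The right-hand side is the integrand of $F(\lambda)$. With $q=\ba^\top\bu(T)\in[0,\lambda s]$, copositivity therefore gives
\be
 F(\lambda)\leq2q-\bu(T)^\top\K\bu(T)\leq2q-q^2\leq\min(1,2\lambda s).
 \label{eq-F}
\ee
Also $F(\lambda)=0$ for $\lambda\geq\Lambda=\max_ja_j/\xi_j(0)$. Copositivity implies $K_{jj}\geq a_j^2$, so $\xi_j\geq a_j^2z_j$, and thus $s\leq\kappa_1\|\bxi(T)\|$. We may take $\kappa_1$ so large that $2\Lambda\kappa_1\|\bxi_0\|\geq1$. By \eq{scales} and \eq{F},
\[
 J\leq\int_0^\Lambda\min\big(1,2\lambda\kappa_1\|\bxi(T)\|\big)\frac{d\lambda}{\lambda}
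 =1+\log\big(2\Lambda\kappa_1\|\bxi(T)\|\big).
\]

(ii) Choose $b>0$ with $\bxi_0\leq b\ba$. We claim that $s\leq2be^{J+1}$. This is clear if $s\leq2b$, so assume $s>2b$. For $\lambda\geq1/s$ there is a time $\tau\leq T$ with $\lambda\ba^\top\z(\tau)=1$. Restricting the integral in $F(\lambda)$ to $[0,\tau]$ and then dropping the positive parts, we get
\[
 F(\lambda)\geq
 2\lambda\ba^\top\z(\tau)-2\lambda^2\bxi_0^\top\z(\tau)-\lambda^2\z(\tau)^\top\K\z(\tau)
 \geq1-2b\lambda .
\]
The first inequality uses symmetry and the second uses copositivity. Hence
\[
 J\geq\int_{1/s}^{1/(2b)}(1-2b\lambda)\frac{d\lambda}{\lambda}\geq\log\frac{s}{2b}-1,
\]
which is the claim. Since $\ba>0$ and $J\geq0$, it follows that $\|\bxi(T)\|\leq\|\bxi_0\|+\kappa_2s\leq\kappa_3e^J$.
\end{proof}

\begin{proof}[Proof of theorem \ref{network}]
Suppose first that each $\p_i$ is constant and attains $\mu_i$. The linear map $\x\mapsto\y=(y_1,\ldots,y_m)^\top$ is onto, and $\dot\y=\tilde\B\y$. On the kernel of this map the system reads $\dot\x_i=b_{ii}\x_i$. So the spectrum of the system consists of the spectrum of $\tilde\B$ and some of the numbers $b_{ii}$. The diagonal entries of a Metzler matrix do not exceed its spectral abscissa, and the first assertion follows.

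Now take arbitrary signals and $\x(0)>0$. The system matrix is Metzler at all times, so $\x(t)>0$ and $\y(t)>0$. Fix a node $i$, let $h_i=\sum_{k\neq i}b_{ik}y_k\geq0$, and put
\[
 \bxi(t)=e^{-b_{ii}t}\x_i(t),
 \qquad
 \z(t)=\int_0^te^{-b_{ii}\tau}h_i(\tau)\p_i(\tau)\,d\tau .
\]
Then $\z$ is nondecreasing and $\bxi=\x_i(0)+\K_i\z$. For $\ba=\sqrt{\mu_i}\,\one$, the matrix $\K_i-\ba\ba^\top$ is copositive by the definition of $\mu_i$. By convexity of the reciprocal,
\[
 \sum_ja_j^2\frac{\dot z_j}{\xi_j}
 =\mu_ih_i\sum_j\frac{\pi_{ij}}{x_{ij}}
 \geq\frac{\mu_ih_i}{y_i}
 =\frac{(\tilde\B\y)_i}{y_i}-b_{ii}.
\]
Since $\log\|\bxi(T)\|\leq\log\|\x(T)\|-b_{ii}T$, lemma \ref{path}(i) yields
\be
 \int_0^T\frac{(\tilde\B\y)_i}{y_i}\,dt\leq\log\|\x(T)\|+\kappa',
 \qquad i=1,\ldots,m,
 \label{eq-node}
\ee
where $\kappa'$ depends neither on $T$ nor on the signals.

We combine these inequalities using a classical bound \citep{Friedland75,Donsker75}, whose short proof we include. Choose an index set $U$ on which the principal submatrix of $\tilde\B$ is irreducible (or $1\times1$) and has spectral abscissa $\beta$. Let $\bu,\bv>0$ be its left and right eigenvectors for $\beta$, with $\bu^\top\bv=1$, and let $\ell_i=\log(y_i/v_i)$. Using $e^q\geq1+q$ in the off-diagonal terms,
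\[
 \sum_{i\in U}u_iv_i\frac{(\tilde\B\y)_i}{y_i}
 \geq\sum_{i,k\in U}u_i\tilde b_{ik}v_k\,e^{\ell_k-\ell_i}
 \geq\sum_{i,k\in U}u_i\tilde b_{ik}v_k\,(1+\ell_k-\ell_i)=\beta .
\]
The last equality holds because row $i$ and column $i$ of the matrix $[u_i\tilde b_{ik}v_k]_{i,k\in U}$ both sum to $\beta u_iv_i$. Averaging \eq{node} with the weights $u_iv_i$ gives $\beta T\leq\log\|\x(T)\|+\kappa'$.
\end{proof}

\begin{proof}[Proof of theorem \ref{conj}]
The system with matrix $\sum_i\pi_i(t)\A_i$ is the network \eq{net} with two nodes and
\[
 \B=\begin{bmatrix}-1&1\\1&-\gamma\end{bmatrix},
 \qquad \K_1=\I+\C,\qquad \K_2=1 .
\]
The theorem of \citet{Motzkin65} states that
\be
 \min_{\p\in\simplex}\p^\top(\I+\C)\p=\frac1{\alpha(\G)},
 \qquad
 \max_{\p\in\simplex}\p^\top\C\p=1-\frac1{\omega(\G)},
 \label{eq-ms}
\ee
where $\omega(\G)$ is the clique number. Thus the spectral abscissa of $\tilde\B$ is the larger root of $(\beta+1)(\beta+\gamma)=1/\alpha(\G)$. This root is \eq{beta}, and it is negative exactly when $\alpha(\G)>1/\gamma$. Theorem \ref{network} gives a convex combination with spectral abscissa $\beta$, as well as the bound on $\|\x(t)\|$. Applied to constant signals, the bound shows that no convex combination has a smaller abscissa. If $\beta<0$, a constant signal is stabilizing. If $\beta\geq0$, a positive solution stays away from zero under every signal.
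\end{proof}

\paragraph{Remarks:}
The lower bound holds along each trajectory, so it also covers feedback and random switching. The inequality of \citet{Clairambault07}, which replaces each off-diagonal entry by its geometric mean over time, does not suffice here: these means are zero for entries that are switched off. Lemma \ref{path} bounds the combined effect of entering and leaving a node instead. The idea of treating each scale separately and charging it to an independent set has a precedent in the layering argument of \citet{Lykouris20} for bandits with feedback graphs. In the lemma, the quadratic $2\ba^\top\bu-\bu^\top\K\bu$ takes the place of the independent set, which allows arbitrary weights and loses no constant factor.

\section{The \textsc{time-sharing} problem}

Let $\K$ be a nonnegative $n\times n$ matrix, $n\geq2$. For a vector $\bd\geq0$ write $\D=\diag(\bd)$ and $r(\bd)=\rho(\K\D)$. A schedule is a locally integrable function $\bd(t)\geq0$, and it defines the system
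\be
 \dot\x=\K\D(t)\x,\qquad\x(0)>0 .
 \label{eq-KD}
\ee
Adding a term $-\gamma\x$ only shifts all growth rates by $-\gamma$. The function $r$ is continuous, nondecreasing and positively homogeneous. In general it is neither convex nor concave \citep{Friedland81,Delmas21}. Its convex and concave envelopes are
\[
 r_-(\bd)=\min\sum_ir(\bd_i),
 \qquad
 r_+(\bd)=\max\sum_ir(\bd_i),
\]
both taken over all finite decompositions $\bd=\sum_i\bd_i$ with $\bd_i\geq0$. They describe time-sharing, by which we mean slow alternation between constant scalings.

\begin{defn}[The {\rm\textsc{time-sharing}} problem]
Which growth rates of \eq{KD} are possible for a schedule with a given time average?
\end{defn}

\begin{theorem}
\label{sharing}
Let $\K$ be symmetric and nonnegative. Consider any schedule, and times $t_k\to\infty$ with $\frac1{t_k}\int_0^{t_k}\bd(t)\,dt\to\bar\bd$. Then
\[
 r_-(\bar\bd)\leq\liminf_k\frac{\log\|\x(t_k)\|}{t_k}
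 \leq\limsup_k\frac{\log\|\x(t_k)\|}{t_k}\leq r_+(\bar\bd).
\]
If $\K$ is irreducible and $\bar\bd>0$, periodic schedules with average $\bar\bd$ come arbitrarily close to each of the two bounds.
\end{theorem}

We first identify the linear functions that lie below or above $r$.

\begin{lemma}
\label{static}
Let $\K$ be symmetric and nonnegative.
\begin{enumerate}
\item[(i)] For $\ba\geq0$, we have $\sum_ja_j^2d_j\leq r(\bd)$ for all $\bd\geq0$ if and only if $\K-\ba\ba^\top$ is copositive.
\item[(ii)] For $\ba>0$, we have $\sum_ja_j^2d_j\geq r(\bd)$ for all $\bd\geq0$ if and only if $\ba\ba^\top-\K$ is copositive.
\end{enumerate}
\end{lemma}

\begin{proof}
The number $r(\bd)$ is the largest eigenvalue of $\D^{1/2}\K\D^{1/2}$. If $\K-\ba\ba^\top$ is copositive, the test vector $\D^{1/2}\ba$ gives
\[
 r(\bd)\,\ba^\top\D\ba\geq\ba^\top\D\K\D\ba\geq(\ba^\top\D\ba)^2 .
\]
If $\ba\ba^\top-\K$ is copositive, a nonnegative unit eigenvector $\w$ for $r(\bd)$ gives $r(\bd)\leq(\ba^\top\D^{1/2}\w)^2\leq\ba^\top\D\ba$. This proves both `if' statements.

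For the converses assume $\ba\neq0$. Consider the simplex of vectors $\y\geq0$ that vanish outside the support of $\ba$ and satisfy $\ba^\top\y=1$. Let $\y$ minimize $\y^\top\K\y$ over it in case (i), or maximize it in case (ii), and call the optimal value $\nu$. By the Lagrange condition, $(\K\y)_j=\nu a_j$ whenever $y_j>0$. Put $d_j=y_j/a_j$ for these $j$, and $d_j=0$ for the others. The rows of $\D\K$ outside the support of $\y$ vanish, and on that support $\y$ is a positive eigenvector with eigenvalue $\nu$. Hence
\be
 r(\bd)=\nu,\qquad\sum_ja_j^2d_j=1 .
 \label{eq-kkt}
\ee
So $\nu\geq1$ in case (i) and $\nu\leq1$ in case (ii). Copositivity follows by homogeneity. In case (i) we also use that coordinates outside the support of $\ba$ leave $\ba^\top\y$ unchanged and cannot decrease $\y^\top\K\y$.
\end{proof}

\begin{proof}[Proof of theorem \ref{sharing}]
Let $\z(t)=\int_0^t\D(\tau)\x(\tau)\,d\tau$. Then $\z$ is nondecreasing and $\x=\x(0)+\K\z$, so lemma \ref{path} applies with $\bxi=\x$ and
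\be
 J=\int_0^T\sum_ja_j^2d_j(t)\,dt .
 \label{eq-J}
\ee
Since $r$ is continuous and positively homogeneous, $r_-$ is the supremum of the linear functions below $r$ on the nonnegative orthant, and $r_+$ is the infimum of those above it.

Suppose $\bc^\top\bd\leq r(\bd)$ for all $\bd\geq0$. Put $a_j=\sqrt{(c_j)_+}$. If $\bd'$ is obtained from $\bd$ by zeroing the coordinates with $c_j<0$, then $\sum_ja_j^2d_j=\bc^\top\bd'\leq r(\bd')\leq r(\bd)$. By lemmas \ref{static}(i) and \ref{path}(i), together with \eq{J},
\[
 \log\|\x(T)\|\geq\int_0^T\bc^\top\bd(t)\,dt-\kappa .
\]
So the lower limit in the theorem is at least $\bc^\top\bar\bd$. Taking the supremum over $\bc$ gives the lower bound.

Suppose $\bc^\top\bd\geq r(\bd)$ for all $\bd\geq0$. Then $\bc\geq0$. For $\epsilon>0$ put $a_j=\sqrt{c_j+\epsilon}$. By lemmas \ref{static}(ii) and \ref{path}(ii), the upper limit is at most $(\bc+\epsilon\one)^\top\bar\bd$. Letting $\epsilon\to0$ and taking the infimum over $\bc$ gives the upper bound.

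For sharpness, let $\K$ be irreducible and let $\bd_1,\ldots,\bd_m>0$. As $T\to\infty$, each matrix $e^{-Tr(\bd_i)}e^{T\K\D_i}$ tends to a positive matrix. Therefore
\be
 \lim_{T\to\infty}\frac1T\log\rho\big(e^{T\K\D_m}\cdots e^{T\K\D_1}\big)=\sum_ir(\bd_i).
 \label{eq-slow}
\ee
The expression under the limit is the growth rate of the periodic schedule that holds each $m\bd_i$ for time $T/m$. The average of that schedule is $\sum_i\bd_i$. Finally, any decomposition of $\bar\bd>0$ is a limit of positive ones, as we see by replacing $\bd_i$ with $(1-\epsilon)\bd_i+\epsilon\bar\bd/m$.
\end{proof}

\paragraph{Remarks:}
Without symmetry, the lower bound can fail by a factor of order $n$. For $L>1$ let $K_{ii}=1$, and let $K_{ij}=L$ and $K_{ji}=1/L$ for $i<j$. For $\bd\in\simplex$, the matrix $\K\D$ has a positive Perron vector $\bv$, and pairing the terms $(i,j)$ and $(j,i)$ gives
\[
 r(\bd)=\sum_{i,j}d_id_jK_{ij}\frac{v_j}{v_i}\geq\sum_{i,j}d_id_j=1 .
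\]
Hence $r_-\geq1$ on $\simplex$. Now start from $\x=\one$ and hold $\bd=\e_1,\ldots,\e_n$ in this order, each for time $\log L$. If $p_j$ is the value of $x_j$ when its turn begins, then that turn adds $K_{ij}(L-1)p_j$ to each $x_i$. So $p_j\leq1+\sum_{i<j}p_i$, which gives $p_j\leq2^{j-1}$, and after the sweep $\x\leq2^nL^2\one$. Repeating the sweep gives a growth rate of at most $2/n+\log2/\log L$, which tends to $2/n$ as $L\to\infty$.

This is within a factor two of the largest possible gap. Indeed, if $\dot\x=\N(t)\x$ with $\N(t)$ nonnegative and $\x>0$, then $\frac{d}{dt}\sum_i\log x_i\geq\max_i(\N\x)_i/x_i\geq\rho(\N)$. So switching in a polytope of nonnegative matrices gains at most a factor $n$ over the least spectral radius.

\section{Corollaries}

Theorem \ref{conj} with $\gamma=1/j$ reduces the NP-complete question of whether $\alpha(\G)>j$ \citep{Garey79} to \textsc{switched-stabilizability}. That problem is therefore NP-hard, already for Metzler matrices, and both assertions of the conjecture of \citet{Vlassis14} are proved. For hardness of stabilizability in discrete time see \citet{Jungers17}.

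We now apply theorem \ref{sharing} to four further problems.

\begin{defn}[Products of exponentials]
For which nonnegative matrices $\K$ does
\be
 \rho\big(e^{\K\D_m}\cdots e^{\K\D_1}\big)\geq\rho\big(e^{\K(\D_1+\cdots+\D_m)}\big)
 \label{eq-gt}
\ee
hold for all $m$ and all nonnegative diagonal matrices $\D_1,\ldots,\D_m$? For which does the reverse inequality hold?
\end{defn}

Inequalities of this Golden--Thompson type were studied by \citet{Cohen82}. Inequality \eq{gt} says that no periodic schedule grows more slowly than the constant schedule with the same average.

\begin{theorem}
\label{gt}
Let $\K$ be irreducible and nonnegative. Then \eq{gt} always holds if and only if $\K=\bS\E$, with $\E$ positive diagonal and $\bS$ symmetric positive semidefinite. The reverse inequality always holds if and only if $\K=\bS\E$, with $\E$ positive diagonal and $\bS$ symmetric with exactly one positive eigenvalue.
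\end{theorem}

\begin{proof}
For sufficiency, absorb $\E$ into the $\D_i$, so that $\K$ is symmetric. Theorem \ref{sharing} for a periodic schedule gives
\be
 r_-\Big(\sum_i\bd_i\Big)\leq\log\rho\big(e^{\K\D_m}\cdots e^{\K\D_1}\big)\leq r_+\Big(\sum_i\bd_i\Big).
 \label{eq-product}
\ee
It remains to see that $r$ is convex in the first case and concave in the second. Both facts are known \citep{Friedland81,Delmas21}, and the proofs are short. If $\K$ is positive semidefinite, $r(\bd)$ is the largest eigenvalue of $\K^{1/2}\D\K^{1/2}$, which is convex in $\bd$. If $\K$ has exactly one positive eigenvalue, fix $\bd>0$, let $\bv>0$ be a Perron vector of $\K\D$, and put
\[
 \y=\D\bv,\qquad \ba=\frac{\K\y}{\sqrt{\y^\top\K\y}}>0 .
\]
The quadratic form of $\K$ is nonpositive on the hyperplane orthogonal to $\K\y$, so $\ba\ba^\top-\K$ is positive semidefinite. By lemma \ref{static}(ii), the linear function with coefficients $a_j^2$ lies above $r$. It equals $r$ at $\bd$, since $\K\y=r(\bd)\bv$. As $\bd>0$ was arbitrary and $r$ is continuous, $r$ is concave.

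For necessity, suppose that one of the two inequalities always holds. Let $\bu,\bv>0$ be left and right Perron vectors of $\K$, with $\bu^\top\bv=1$. For $i\neq j$ put $\X_1=\K\e_i\e_i^\top$, $\X_2=\K\e_j\e_j^\top$ and $\X_3=\K-\X_1-\X_2$. By the Baker--Campbell--Hausdorff formula,
\[
 e^{\epsilon\X_3}e^{\epsilon\X_2}e^{\epsilon\X_1}
 =\exp\Big(\epsilon\K+\frac{\epsilon^2}2\big([\X_2,\X_1]+[\K,\X_1+\X_2]\big)+O(\epsilon^3)\Big).
\]
The eigenvalue $\rho(\K)$ is simple and has strictly the largest real part, and $\bu^\top[\K,\X]\bv=0$ for every $\X$. So for small $\epsilon>0$, the logarithm of the spectral radius of this product is
\[
 \epsilon\rho(\K)+\frac{\epsilon^2}2\rho(\K)\big(u_jK_{ji}v_i-u_iK_{ij}v_j\big)+O(\epsilon^3).
\]
Exchanging $i$ and $j$ changes the sign of the second term, so that term must vanish. Thus $\bS=\K\diag(v_1/u_1,\ldots,v_n/u_n)$ is symmetric, and we may again assume that $\K=\bS$.

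By \eq{slow}, inequality \eq{gt} makes $r$ convex on the positive orthant, and the reverse inequality makes it concave. Let $\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$ be the eigenvalues of $\K$, with orthonormal eigenvectors $\w_k$ and $\w_1>0$. Given $k\geq2$, choose the diagonal matrix $\bH$ with $\bH\w_1=\w_k$. By second-order perturbation theory, the coefficient of $t^2$ in $\rho(\K(\I+t\bH))$ is
\[
 \sum_{l\geq2}\frac{(\w_1^\top\K\bH\w_l)(\w_l^\top\K\bH\w_1)}{\lambda_1-\lambda_l}
 =\frac{\lambda_1\lambda_k}{\lambda_1-\lambda_k}.
\]
Convexity therefore forces $\lambda_k\geq0$, and concavity forces $\lambda_k\leq0$.
\end{proof}

\begin{defn}[Extremal growth rates on the simplex]
Given a symmetric nonnegative matrix $\K\neq0$, find the least and the greatest growth rate of \eq{KD} over all schedules with values in $\simplex$.
\end{defn}

The answers are the minimum $\mu$ and the maximum $\mu'$ of $\p^\top\K\p$ over $\simplex$. Indeed, lemma \ref{path} and \eq{J}, with $\ba=\sqrt\mu\,\one$ and $\ba=\sqrt{\mu'}\,\one$, give
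\[
 \mu t-\kappa\leq\log\|\x(t)\|\leq\mu't+\kappa
\]
for all such schedules. By \eq{kkt} with $\ba=\one$, constant schedules attain both rates.

In view of \eq{ms}, the least growth rate under switching in the convex hull of the matrices $(\I+\C)\e_i\e_i^\top$ is exactly $1/\alpha(\G)$. Approximating $\alpha(\G)$ within a factor $n^{1-\epsilon}$ is NP-hard for every fixed $\epsilon>0$ \citep{Zuckerman07}. The same is then true of the least growth rate, even for zero-one matrices of rank one. Similarly, the greatest growth rate for the matrices $\C\e_i\e_i^\top$ is exactly $1-1/\omega(\G)$. After a shift by $-\gamma\I$, this shows that the NP-hardness of testing stability under arbitrary switching \citep{Gurvits09} persists for Metzler matrices.

\begin{defn}[Extremal growth rates on a polytope]
Given an irreducible symmetric nonnegative matrix $\K$ and a polytope $\mathcal{D}$ of nonnegative vectors, find the least and the greatest growth rate of \eq{KD} over all schedules with values in $\mathcal{D}$.
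\end{defn}

The time averages of such a schedule stay in the compact set $\mathcal{D}$, so theorem \ref{sharing} places every growth rate between $\min_{\mathcal{D}}r_-$ and $\max_{\mathcal{D}}r_+$. If $\K$ is positive semidefinite, then $r_-=r$. The least growth rate is then attained by a constant schedule, and it is the value of the semidefinite program
\[
 \min\{\,t:\ \K^{1/2}\D\K^{1/2}\preceq t\I,\ \bd\in\mathcal{D}\,\}.
\]
If $\K$ has exactly one positive eigenvalue, then $r_+=r$. In that case all solutions of $\dot\x=(\K\D(t)-\gamma\I)\x$ decay exponentially under arbitrary switching if and only if every matrix of the polytope is Hurwitz. For other symmetric $\K$ we obtain only the two bounds, since an optimal decomposition may use scalings outside $\mathcal{D}$.

\begin{defn}[Scheduling interventions]
Given a symmetric nonnegative matrix $\K$, which vectors $\bar\bd$ are long-run averages of a schedule under which all solutions of $\dot\x=(\K\D(t)-\I)\x$ decay exponentially?
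\end{defn}

This is the linearized model of an epidemic with reciprocal contacts $\K$ and a common recovery rate, in which $d_j(t)$ scales the transmission from group $j$. The answer is the convex hull of the set
\[
 \{\bd\geq0:\ \I-\K\D\text{ is a nonsingular M-matrix}\}=\{\bd\geq0:\ r(\bd)<1\}.
\]
Every point of this hull is achieved by sufficiently slow periodic alternation between the corresponding Hurwitz matrices. Conversely, exponential decay and theorem \ref{sharing} give $\bar\bd=\sum_i\bd_i$ with $\sum_ir(\bd_i)<1$. Choose $\theta_i>r(\bd_i)$ with $\sum_i\theta_i=1$. Then $\bar\bd=\sum_i\theta_i(\bd_i/\theta_i)$ and $r(\bd_i/\theta_i)<1$. In particular, if the benefit of a policy is a linear function of $\bar\bd$, no rotating, pulsed or adaptive policy exceeds the supremum over constant stabilizing policies $\bd\geq0$.

\end{document}
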